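# A One-Step Convergence Proof for Decoupled SGD in N-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In Decoupled SGD, each of $N$ players takes $K$ stochastic gradient steps against frozen opponents before strategies are exchanged. Zindari, Yazdkhasti, Chavdarova and Stich proved that this method converges on strongly monotone games. We give a short, self-contained proof of their theorem. To the squared distance from the equilibrium we add the squared distance from the last exchanged point, weighted by the fraction of the round that remains. This sum satisfies the usual SGD recursion at every step, so no consensus-error lemma or recursion with memory is needed. The proof allows step sizes $N$ times larger than the original theorem. After rescaling the weight, it also gives the original rate for distributed minimax games.

## 1 Introduction

Many learning problems involve several agents whose losses depend on each other's decisions. Gradient methods for such games need the opponents' current strategies, which may be expensive to obtain. Decoupled SGD [Zindari et al., 2024] refreshes this information only once every $K$ steps.

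The main theorem of that paper (its Theorem 3) concerns games whose operator is $\mu$-strongly monotone and $L$-Lipschitz. Starting within distance $B$ of the equilibrium, with noise level $\sigma$ and a tuned step size $\gamma\le \mu/(32NKL^2)$, the mean squared error after $R$ rounds is

$$
\tilde{\mathcal O}\left(B^2\exp\left(-\frac{\mu^2R}{64NL^2}\right)+\frac{\sigma^2}{\mu^2KR}\right). \tag{1}
$$

The constant 64 is suppressed in the original statement and appears in its proof.

The difficulty is that the gradients become more outdated as a round proceeds. The usual remedy is to bound how far the players drift over a whole round and then substitute that bound into a second recursion. We avoid this by working with

$$
V=\|\text{iterate}-\text{equilibrium}\|^2+\Big(1-\frac kK\Big)\|\text{iterate}-\text{last exchanged point}\|^2,
$$

where $k$ counts the local steps taken in the current round. The weight drops by $1/K$ at each step, and this drop pays for the outdated gradient. The second term vanishes at both ends of a round, so communication leaves $V$ unchanged.

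### 1.1 Contributions

- We prove (1) from a single one-step inequality (Theorem 2). The complete argument is in Appendices A.1 and A.2. It expands two squares and unrolls one geometric recursion.
- We show that $\sigma^2$ in (1) must bound the variance of all players together. If it bounds each player's variance separately, the noise term needs a factor $N$. Our theorem covers both conventions.
- We also give short proofs of the other two theorems of Zindari et al. [2024], on bi-linear games and on distributed games.

Sections 2 and 3 present the problem and earlier work. Sections 4 and 5 fix the notation, the method and the assumptions. Sections 6 and 7 state the results, and the appendix proves them. Theorems 1, 3 and 4 carry the same numbers as their counterparts in Zindari et al. [2024].

## 2 Problem formulation

Player $n\in[N]$ chooses a strategy $\mathbf x^n\in\mathbb R^{d_n}$ and faces the problem

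$$
\min_{\mathbf x^n} f_n(\mathbf x^n;\mathbf x^{-n}),
$$

where $\mathbf x^{-n}$ collects the other strategies and $f_n$ is differentiable in $\mathbf x^n$. A Nash equilibrium solves all $N$ problems simultaneously. As in the original analysis, the strategies are unconstrained. Minimax problems correspond to $N=2$ and $f_2=-f_1$.

## 3 Related works

We group earlier work into analyses of the method and sources of the technique.

**Decoupled SGD.** The proof of Zindari et al. [2024] has three parts. A first recursion bounds the consensus error by a sum of earlier distances to the equilibrium (their Lemma 14). A one-step estimate then produces a recursion involving the last $K$ iterates. A separate lemma solves that recursion (their Lemma 11). Our proof keeps a one-step estimate and needs neither lemma. The extended version [Zindari et al., 2025] assumes a joint variance bound and introduces a coupling constant, which gives better rates for weakly coupled games. To our knowledge, its proof for general coupling follows the same scheme.

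**Multiplayer federated learning.** Yoon et al. [2025] study the same method under the name PEARL-SGD. They bound the local gradient norms, deduce a bound on the local drift, and use these to compare a whole round with one long gradient step. Balani et al. [2026] build a unified framework around this per-round inequality. These works assume less than we do, and under our assumptions they allow $\gamma=\mu/(3KL^2)$. The absence of $N$ from the step size is therefore already known, with a better constant. Our contribution is the proof, which never estimates the drift accumulated over several steps.

**Time-dependent Lyapunov functions.** Terms weighted by the time left until the next sample are an established tool in sampled-data control [Naghshtabrizi et al., 2008; Fridman, 2010]. In optimization, Reddi et al. [2016] analyze nonconvex SVRG by adding the squared distance to the last snapshot, with a recursively defined weight that vanishes at the end of each epoch. Alghunaim [2026] gives a one-step Lyapunov analysis of gradient tracking on time-varying networks. Our function $V$ adapts the idea of a vanishing weight to outdated strategies. The final step-size tuning is the standard one from Stich [2019].

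## 4 Setting and preliminaries

### 4.1 Notations and basic definitions

Norms are Euclidean for vectors and spectral for matrices. A joint strategy is written $\mathbf z=(\mathbf x^1,\dots,\mathbf x^N)$. Its value after $k$ local steps of round $r$ is $\mathbf z_k^r$, with blocks $\mathbf x_k^{n,r}$. The total number of steps is $T=KR$. Within a given round, $\mathbb E_k$ denotes expectation conditional on the entire history up to $\mathbf z_k^r$.

The game operator $G$ has blocks

$$
G^n(\mathbf z)=\nabla_{\mathbf x^n}f_n(\mathbf z),\qquad n\in[N].
$$

## 5 Decoupled SGD for N-player games

**Algorithm 1** (Decoupled SGD, Zindari et al. [2024]). Given $\gamma>0$ and $\mathbf z_0^1$, repeat the following for $r=1,\dots,R$.

1. For $k=0,\dots,K-1$, every player takes a stochastic gradient step against the strategies from the start of the round. Jointly,
$$
\mathbf z_{k+1}^r=\mathbf z_k^r-\gamma(\mathbf g_k^r+\boldsymbol\xi_k^r),\qquad \mathbf g_k^{n,r}=G^n(\mathbf x_k^{n,r};\mathbf x_0^{-n,r}),
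$$
where $\boldsymbol\xi_k^r$ collects the players' gradient noise.
2. The players exchange strategies and set $\mathbf z_0^{r+1}=\mathbf z_K^r$.

The output is $\mathbf z_K^R$.

**Assumption 1.** *The noise satisfies $\mathbb E_k\boldsymbol\xi_k^r=0$ and $\mathbb E_k\|\boldsymbol\xi_k^r\|^2\le\bar\sigma^2$.*

**Assumption 2.** *For all $\mathbf z,\mathbf z'$, we have $\|G(\mathbf z)-G(\mathbf z')\|\le L\|\mathbf z-\mathbf z'\|$.*

**Assumption 3.** *For some $\mu>0$ and all $\mathbf z,\mathbf z'$, we have $\langle G(\mathbf z)-G(\mathbf z'),\mathbf z-\mathbf z'\rangle\ge\mu\|\mathbf z-\mathbf z'\|^2$.*

Assumptions 2 and 3 imply that $\mu\le L$ and that $I-(\mu/L^2)G$ is a contraction. Hence $G$ has a unique zero $\mathbf z^\star$. This is the Nash equilibrium, because Assumption 3 makes each $f_n$ convex in $\mathbf x^n$.

## 6 Convergence analysis

We first record the bi-linear case, which can be solved in closed form. The main result follows and does not depend on it.

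### 6.1 Decoupled GDA for bi-linear games

**Theorem 1.** *Consider the minimax game $f(\mathbf x,\mathbf y)=\frac\omega2\|\mathbf x\|^2-\frac\omega2\|\mathbf y\|^2+\mathbf x^\top\mathbf C\mathbf y$ with $\omega>0$. Let $q=(1-\gamma\omega)^K$. Without noise, Algorithm 1 satisfies*

$$
\|\mathbf z_K^R-\mathbf z^\star\|^2\le\left(q^2+(1-q)^2\frac{\|\mathbf C\|^2}{\omega^2}\right)^R\|\mathbf z_0^1-\mathbf z^\star\|^2 .
$$

**Discussion.** This is the original bound, with $\lambda_{\max}^2(\mathbf C)$ read as the largest eigenvalue of $\mathbf C^2$. Here $\mathbf C$ need not be symmetric.

### 6.2 N-player games

For $0\le k\le K$, define

$$
V_k^r=\|\mathbf z_k^r-\mathbf z^\star\|^2+\Big(1-\frac kK\Big)\|\mathbf z_k^r-\mathbf z_0^r\|^2 .
$$

**Theorem 2** (One-step contraction). *Let Assumptions 1–3 hold and let $0<\gamma\le\mu/(32KL^2)$. Then every step of Algorithm 1 satisfies*

$$
\mathbb E_kV_{k+1}^r\le(1-\gamma\mu)V_k^r+2\gamma^2\bar\sigma^2 . \tag{2}
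$$

**Theorem 3** (Main theorem). *Let Assumptions 1–3 hold, let $K,R\ge1$, and suppose $\|\mathbf z_0^1-\mathbf z^\star\|\le B$. For every $0<\gamma\le\mu/(32KL^2)$,*

$$
\mathbb E\|\mathbf z_K^R-\mathbf z^\star\|^2\le B^2e^{-\gamma\mu KR}+\frac{2\gamma\bar\sigma^2}{\mu}. \tag{3}
$$

*Consequently, for every $P\ge1$ there is a step size $\gamma\le\mu/(32PKL^2)$ for which*

$$
\mathbb E\|\mathbf z_K^R-\mathbf z^\star\|^2\le B^2\exp\left(-\frac{\mu^2R}{32PL^2}\right)+\frac{3\bar\sigma^2}{\mu^2KR}\log\left(e+\frac{\mu^2B^2KR}{\bar\sigma^2}\right). \tag{4}
$$

*The last term is read as zero when $\bar\sigma=0$.*

**Discussion.** The choice $P=N$ gives (1) with $\sigma=\bar\sigma$, under the original step-size restriction. The choice $P=1$ removes $N$ from both the step size and the exponent. Inequality (3) covers every step size that the original theorem permits.

The variance convention needs care. Zindari et al. [2024] state a bound $\sigma^2$ for each player, but their Appendix A.3 keeps a single term $\gamma^2\sigma^2$ after summing over the players. That step treats $\sigma^2$ as a joint bound. With per-player bounds, Theorem 3 applies with $\bar\sigma^2=N\sigma^2$. Appendix A.3 below shows that (1) is false under that convention without this factor.

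## 7 Decoupled SGD for distributed games

Suppose now that the losses are averages over $M$ machines, so that $G=\frac1M\sum_mG_m$. In round $r$, machine $m$ starts from the common point $\bar{\mathbf z}_0^r$ and performs step 1 of Algorithm 1 with its own operator $G_m$. We call its iterates $\mathbf z_k^{m,r}$, and we write $\bar{\mathbf z}_k^r$ for their average over $m$. The next round starts from $\bar{\mathbf z}_0^{r+1}=\bar{\mathbf z}_K^r$. For minimax games this is Algorithm 2 of Zindari et al. [2024].

**Assumption 4.** *Each $G_m$ is $L$-Lipschitz, and $\frac1M\sum_m\|G_m(\mathbf z^\star)\|^2\le\zeta^2$. At each step, the machines' noise vectors are conditionally independent and each satisfies Assumption 1.*

**Theorem 4.** *Let Assumptions 3 and 4 hold and suppose $\|\bar{\mathbf z}_0^1-\mathbf z^\star\|\le B$. For every $0<\gamma\le\mu/(32KL^2)$,*

$$
\mathbb E\|\bar{\mathbf z}_K^R-\mathbf z^\star\|^2\le B^2e^{-\gamma\mu KR}+\frac{\gamma\bar\sigma^2}{\mu M}+\frac{32\gamma^2KL^2}{\mu^2}\left(\bar\sigma^2+18K\zeta^2\right). \tag{5}
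$$

*For a suitable step size in this range, the right-hand side is at most*

$$
B^2\exp\left(-\frac{\mu^2R}{32L^2}\right)+\tilde{\mathcal O}(\Delta),\qquad
\Delta=\frac{L^2\zeta^2}{\mu^4R^2}+\frac{L^2\bar\sigma^2}{\mu^4KR^2}+\frac{\bar\sigma^2}{\mu^2MKR}.
$$

**Discussion.** For two players, the original per-player bounds $\sigma^2$ and $\zeta_\star^2$ allow $\bar\sigma^2=2\sigma^2$ and $\zeta^2=2\zeta_\star^2$. This recovers all four terms of the original rate. The original proof also uses the Lipschitz continuity of each $G_m$ and the independence across machines. Theorem 4 holds for any number of players.

## 8 Conclusion

Measured by the function $V$, Decoupled SGD satisfies the same one-step recursion as ordinary SGD, and its convergence theorem follows by summing a geometric series. The same argument handles heterogeneous machines. We have not treated the sharper weak-coupling rates of Zindari et al. [2025] or the weaker assumptions of Yoon et al. [2025].

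## A Appendix

### A.1 Proof of Theorem 2

*Proof.* Drop the round index, write $\mathbf g=\mathbf g_k$, and set

$$
a=\|\mathbf z_k-\mathbf z^\star\|,\qquad b=\|\mathbf z_k-\mathbf z_0\|,\qquad u=\gamma L(a+2b).
$$

The points $(\mathbf x_k^n;\mathbf x_0^{-n})$ and $\mathbf z_0$ differ only in block $n$, so $\|\mathbf g^n-G^n(\mathbf z_0)\|\le L\|\mathbf x_k^n-\mathbf x_0^n\|$. Squaring and summing over $n$ gives

$$
\|\mathbf g-G(\mathbf z_0)\|\le Lb, \tag{6}
$$

and hence $\|\mathbf g-G(\mathbf z_k)\|\le2Lb$. Since $G(\mathbf z^\star)=0$ and $\gamma La\le u$, Assumptions 2 and 3 yield

$$
\gamma\|\mathbf g\|\le u,\qquad \gamma\langle\mathbf g,\mathbf z_k-\mathbf z^\star\rangle\ge\gamma\mu a^2-2ub. \tag{7}
$$

Now expand the two squares in $V_{k+1}$, using (7) and Assumption 1:

$$
\begin{aligned}
\mathbb E_k\|\mathbf z_{k+1}-\mathbf z^\star\|^2&\le a^2-2\gamma\mu a^2+4ub+u^2+\gamma^2\bar\sigma^2,\\
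\mathbb E_k\|\mathbf z_{k+1}-\mathbf z_0\|^2&\le b^2+2ub+u^2+\gamma^2\bar\sigma^2 .
\end{aligned}
$$

Adding them with weights $1$ and $1-\frac{k+1}K\in[0,1]$ gives

$$
\mathbb E_kV_{k+1}\le V_k-2\gamma\mu a^2-\frac{b^2}K+6ub+2u^2+2\gamma^2\bar\sigma^2 .
$$

The step-size condition implies $Ku^2\le\frac{\gamma\mu}{16}(a^2+4b^2)$ and $\gamma\mu\le\frac1{32K}$. By the AM–GM inequality $6ub\le\frac{3b^2}{4K}+12Ku^2$, so

$$
6ub+2u^2\le\frac{3b^2}{4K}+14Ku^2\le\frac{3b^2}{4K}+\gamma\mu(a^2+4b^2)\le\frac{b^2}K+\gamma\mu(a^2-b^2).
$$

Therefore $\mathbb E_kV_{k+1}\le V_k-\gamma\mu(a^2+b^2)+2\gamma^2\bar\sigma^2$. Since $V_k\le a^2+b^2$, this proves (2). $\square$

### A.2 Proof of Theorem 3

*Proof.* We have $V_0^1\le B^2$ and $V_K^r=\|\mathbf z_K^r-\mathbf z^\star\|^2=V_0^{r+1}$. So (2) can be applied through all $T$ steps:

$$
\mathbb E\|\mathbf z_K^R-\mathbf z^\star\|^2\le(1-\gamma\mu)^TB^2+2\gamma^2\bar\sigma^2\sum_{j\ge0}(1-\gamma\mu)^j\le B^2e^{-\gamma\mu T}+\frac{2\gamma\bar\sigma^2}\mu .
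$$

This is (3). For (4), let $\gamma_0=\mu/(32PKL^2)$. If $\bar\sigma=0$, take $\gamma=\gamma_0$. Otherwise put $\ell=\log(e+\mu^2B^2T/\bar\sigma^2)\ge1$ and take $\gamma=\min\{\gamma_0,\ell/(\mu T)\}$. The right-hand side of (3) is then at most

$$
B^2e^{-\gamma_0\mu T}+B^2e^{-\ell}+\frac{2\ell\bar\sigma^2}{\mu^2T}\le B^2e^{-\gamma_0\mu T}+\frac{3\ell\bar\sigma^2}{\mu^2T}. \qquad\square
$$

This completes the proof of the main theorem.

### A.3 Necessity of the joint variance

Take scalar strategies with $f_n=\frac12(x^n)^2$, so that $\mu=L=1$ and $\mathbf z^\star=0$. Let $K=1$, $R=N^2$ and $\|\mathbf z_0^1\|=B=1$. Give each player independent standard Gaussian noise at every step, so that the per-player variance is $1$.

For any step size $\gamma$, put $p=(1-\gamma)^R$. Since $\gamma\sum_{j<R}(1-\gamma)^j=1-p$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\|\mathbf z_K^R\|^2=p^2+N\gamma^2\sum_{j=0}^{R-1}(1-\gamma)^{2j}\ge p^2+\frac NR(1-p)^2\ge\frac1{2N}.
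$$

With $\sigma=1$, the bound (1) would be $\tilde{\mathcal O}(N^{-2})$, which is impossible for large $N$. With $\bar\sigma^2=N$, the bound (4) for $P=N$ is $\tilde{\mathcal O}(N^{-1})$, which matches this example up to a logarithm.

### A.4 Proof of Theorem 4

*Proof.* We repeat A.1 with the second term scaled by $c=32\gamma KL^2/\mu\le1$. Drop the round index. For vectors indexed by machines, write $\operatorname{rms}(\mathbf v^m)=(\frac1M\sum_m\|\mathbf v^m\|^2)^{1/2}$. This is a norm, and it bounds the norm of the average. Define

$$
W_k=\|\bar{\mathbf z}_k-\mathbf z^\star\|^2+c\Big(1-\frac kK\Big)\operatorname{rms}(\mathbf z_k^m-\bar{\mathbf z}_0)^2 .
$$

Set $a=\|\bar{\mathbf z}_k-\mathbf z^\star\|$, $b=\operatorname{rms}(\mathbf z_k^m-\bar{\mathbf z}_0)$ and $u=\gamma L(a+2b)$. Let $\mathbf g^m$ be the noiseless direction on machine $m$, and let $\bar{\mathbf g}$ be the average of these directions.

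Applying (6) on each machine and using $\|\bar{\mathbf z}_k-\bar{\mathbf z}_0\|\le b$, we get $\operatorname{rms}(\mathbf g^m-G_m(\bar{\mathbf z}_k))\le2Lb$. Hence (7) holds for $\bar{\mathbf g}$ and $\bar{\mathbf z}_k$, and $\gamma\operatorname{rms}(\mathbf g^m)\le u+\gamma\zeta$. The averaged noise has variance at most $\bar\sigma^2/M$, so

$$
\begin{aligned}
\mathbb E_k\|\bar{\mathbf z}_{k+1}-\mathbf z^\star\|^2&\le a^2-2\gamma\mu a^2+4ub+u^2+\gamma^2\bar\sigma^2/M,\\
\mathbb E_k\operatorname{rms}(\mathbf z_{k+1}^m-\bar{\mathbf z}_0)^2&\le b^2+2(u+\gamma\zeta)b+2u^2+2\gamma^2\zeta^2+\gamma^2\bar\sigma^2 .
\end{aligned}
$$

Adding them with weights $1$ and $c(1-\frac{k+1}K)\in[0,c]$ gives

$$
\mathbb E_kW_{k+1}\le W_k-2\gamma\mu a^2-\frac{cb^2}K+6ub+3u^2+2c\gamma\zeta b+\gamma^2\Big(\frac{\bar\sigma^2}M+c\bar\sigma^2+2c\zeta^2\Big).
$$

We have $K/c\ge1$ and $\frac Kcu^2\le\frac{\gamma\mu}{16}(a^2+4b^2)$. By the AM–GM inequality,

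$$
\begin{aligned}
6ub+3u^2&\le\frac{3cb^2}{4K}+\frac{15K}cu^2\le\frac{3cb^2}{4K}+\gamma\mu(a^2+4b^2),\\
2c\gamma\zeta b&\le\frac{cb^2}{16K}+16cK\gamma^2\zeta^2 .
\end{aligned}
$$

After substitution, the coefficient of $b^2$ is $4\gamma\mu-\frac{3c}{16K}$. This is at most $-\gamma\mu$, because $c/K\ge32\gamma\mu$. Since $W_k\le a^2+b^2$, we obtain

$$
\mathbb E_kW_{k+1}\le(1-\gamma\mu)W_k+\gamma^2\Big(\frac{\bar\sigma^2}M+c\bar\sigma^2+18cK\zeta^2\Big).
$$

At both ends of a round, $W$ equals the squared distance from the average iterate to $\mathbf z^\star$. Unrolling as in A.2 proves (5).

For the second claim, take $\gamma=\mu/(32KL^2)$ if $\Delta=0$. Otherwise put $\ell=\log(e+B^2/\Delta)$ and take $\gamma=\min\{\mu/(32KL^2),\ell/(\mu T)\}$. The right-hand side of (5) is then at most $B^2e^{-\mu^2R/(32L^2)}+(1+576\ell^2)\Delta$. $\square$

### A.5 Proof of Theorem 1

*Proof.* As in the original proof, we use skew-symmetry. Here $\mathbf z^\star=0$, and a local step reads

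$$
\mathbf z_{k+1}=(1-\gamma\omega)\mathbf z_k-\gamma\mathbf S\mathbf z_0,\qquad
\mathbf S=\begin{pmatrix}0&\mathbf C\\-\mathbf C^\top&0\end{pmatrix}.
$$

Thus $\mathbf z_K=q\mathbf z_0-\frac{1-q}{\omega}\mathbf S\mathbf z_0$. The two terms are orthogonal because $\mathbf S^\top=-\mathbf S$, and $\|\mathbf S\|=\|\mathbf C\|$. Hence $\|\mathbf z_K\|^2\le\big(q^2+(1-q)^2\|\mathbf C\|^2/\omega^2\big)\|\mathbf z_0\|^2$. Applying this to each of the $R$ rounds proves the claim. $\square$
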